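# Adaptive Markov Chain Monte Carlo via Buffered Bandit Allocation

Claude

*Autonomous unpublished manuscript*

## Abstract

Neufeld, György, Schuurmans and Szepesvári proved that, when $n$ calls are divided among $K$ i.i.d. unbiased estimators, the normalized excess mean squared error of the average equals the regret of a bandit problem. We extend this identity to estimators driven by hidden, geometrically ergodic Markov chains. There it can fail by order $\sqrt n$, but it holds up to a constant if the allocation ignores logarithmically many recent outputs of each chain. For bounded outputs and mixing time at most $\tau$, we obtain logarithmic regret together with the worst-case rate $\sqrt{\tau^3Kn\log(n/K\tau)}$, which is optimal among all procedures for large $n$. Without known mixing times or moment bounds, every rate growing faster than $\log n$ is attainable, even if some estimators have infinite variance. The rate $\log n$ itself is then unattainable.

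## 1. Introduction

Many integrals can only be approximated by simulating a Markov chain. The user typically has several chains to choose from, and their efficiencies are unknown until they have been run. It is natural to let an algorithm make this choice while the integral is being computed.

Neufeld et al. (2014) solved this problem for i.i.d. estimators. Their main theorem equates the *MSE-regret* of any allocation with its regret in a bandit problem whose losses are the variances. For bounded outputs, logarithmic and $O(\sqrt{Kn})$ bounds follow. Independence is used twice: it makes a single output informative about its estimator's quality, and it cancels the cross terms in the squared error. Both properties fail for Markov chains.

Our first contribution is a regret identity for dependent estimators that contains theirs as a special case. The chains may be nonreversible and may start out of equilibrium, their states are not observed, and their outputs may be unbounded. For bounded chains with a known bound on the mixing time, the identity leads to an anytime procedure with logarithmic regret. Its worst-case regret has the optimal dependence on the horizon, the number of chains and the mixing time, including the logarithmic factor.

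Our second contribution concerns the case in which no parameters are known. We give a procedure with regret $O(\gamma(n)\log n)$ for any prescribed $\gamma(n)\to\infty$. It tolerates estimators of infinite variance, such as poorly tuned importance samplers. We also prove that no procedure can dispense with the factor $\gamma$.

The closest later work is that of Shaloudegi and György (2019), who allocate calls among MCMC samplers using the kernel Stein discrepancy. They do not bound the MSE-regret, and their regret calculation treats the losses of successive blocks as i.i.d. For independent observations, Masoumian et al. (2021) combine Fisher information with a bandit argument to obtain a $\sqrt{Kn}$ lower bound for unbiased estimates; our minimax lower bound follows the same plan. Lee et al. (2026) study inverse-variance weighting under a budget, also with independent observations. We know of no published MSE-regret bound for dependent estimators.

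## 2. Background on Markov Chains and Bandits

Let $X_m=f(Z_m)$ for $m\ge1$, where $(Z_m)_{m\ge0}$ is a Markov chain with kernel $P$ and invariant law $\pi$. For a positive integer $\tau$, we call this estimator *$(M,\tau)$-ergodic* if some function $W\ge\max(1,f^2)$ satisfies $\pi W\le M$, $\mathbb EW(Z_0)\le M$ and

$$\int W\,d|P^j(z,\cdot)-\pi|\le M2^{-j/\tau}W(z)\qquad\text{for all }z\text{ and }j\ge1.\tag{1}$$

This is the usual weighted form of geometric ergodicity (Meyn and Tweedie, 2009). Every i.i.d. estimator of finite variance qualifies, with $W=1+f^2$. The role of the variance is played by the *asymptotic variance*

$$V=\mathrm{Var}_\pi(X_1)+2\sum_{j\ge1}\mathrm{Cov}_\pi(X_1,X_{1+j}).$$

We call the estimator *$\tau$-mixing* if $|f|\le1$ and $\|P^\tau(z,\cdot)-P^\tau(z',\cdot)\|_{\rm TV}\le1/2$ for all $z,z'$. It is then $(4,\tau)$-ergodic with $W=1$.

Bandits with Markovian rewards go back to Anantharam et al. (1987). There the loss is additive and arms are ranked by their means. Our loss is the square of a sum, and arms are ranked by $V$. Bias-corrected estimates of $V$ from $m$ outputs can have mean squared error $O(\log m/m)$ (Politis and Romano, 1995; Dingeç et al., 2015), and we use an estimate of this kind. For an observed finite state space, Agrawal et al. (2024) obtain $O(1/m)$, with constants depending on the number of states.

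Our lower bounds use Pinsker's inequality $\|\mathbb P-\mathbb P'\|_{\rm TV}\le\sqrt{\mathrm{KL}(\mathbb P,\mathbb P')/2}$ and the Bretagnolle–Huber inequality

$$\mathbb P(E)+\mathbb P'(E^c)\ge\tfrac12e^{-\mathrm{KL}(\mathbb P,\mathbb P')}\tag{2}$$

(Lattimore and Szepesvári, 2020, Chapter 14). They also use the weighted van Trees inequality (Gill and Levit, 1995). Consider a smooth model with Fisher information $I(\theta)$. Let $\varrho$ be the squared-cosine density on a compact interval, and let $g$ be smooth and positive. Then every estimate $\hat\theta$, biased or not, satisfies

$$\int\mathbb E_\theta(\hat\theta-\theta)^2\varrho\;\ge\;\frac{(\int g\varrho)^2}{\int g^2I\varrho+\int((g\varrho)')^2/\varrho}.\tag{3}$$

For $g=1$ and an interval of half-width $a$, the last integral is at most $10/a^2$. We apply (3) only to finitely valued outputs with smooth positive conditional probabilities, for which its regularity conditions hold.

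## 3. Combining Monte Carlo Estimators

We use the model of Neufeld et al. (2014). Estimator $k\in\{1,\dots,K\}$, where $K\ge2$, produces outputs $X_{k,1},X_{k,2},\dots$ and advances only when called. In round $t$, a procedure $\mathcal A$ chooses an estimator $I_t$ and receives $Y_t=X_{I_t,T_{I_t}(t)}$, where $T_k(t)$ counts the calls to $k$ in the first $t$ rounds. After $n$ rounds it reports an estimate $\hat\mu_n$ of the target $\mu$.

Write $L_n=\mathbb E(\hat\mu_n-\mu)^2$ and $L_{k,n}=\mathbb E(\frac1n\sum_{m\le n}X_{k,m}-\mu)^2$. The MSE-regret is

$$R_n=n^2\Big(L_n-\min_kL_{k,n}\Big).$$

A procedure is *averaging* if $\hat\mu_n=\frac1n\sum_{t\le n}Y_t$.

## 4. Combining Geometrically Ergodic Estimators

**Assumption 4.1.** The $K$ chains are independent of one another, each estimator is $(M,\tau)$-ergodic, and each has stationary mean $\mu$.

Let $V_k$ be the asymptotic variance of estimator $k$, and put $V^*=\min_kV_k$ and $\Delta_k=V_k-V^*$. We write $\mathcal M_\tau$ for the set of such instances in which every estimator is $\tau$-mixing. Define

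$$d(n)=4\tau\lceil\log_2(2+n/\tau)\rceil.$$

A procedure is *buffered at time $n$* if it can be implemented as follows. The outputs of each estimator enter a queue unseen, and can be inspected only in the order of their production. All decisions to call or to inspect depend only on inspected outputs and independent randomness. After the $n$th call, at least $d(n)$ outputs of every estimator remain uninspected. The final estimate may use all outputs, so no sample is lost.

**Theorem 1 (Regret Identity).** *Let Assumption 4.1 hold. Every averaging procedure that is buffered at time $n$ satisfies*

$$\Big|R_n-\sum_{k=1}^K\Delta_k\,\mathbb ET_k(n)\Big|\le C_MK^2\tau^2,$$

*where $C_M$ depends only on $M$. For i.i.d. estimators the left side is zero, with or without a buffer.*

The last assertion is Theorem 1 of Neufeld et al. (2014). Both assertions come from one exact formula, proved in Appendix A.1. Its main extra term is the correlation between the accumulated error and the states in which the chains are left. The buffer lets each chain forget the information on which the allocation was based.

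Some restriction of this kind is necessary. Let estimator 1 produce independent fair signs, and let estimator 2 be a stationary sign sequence that repeats its last value with probability $3/4$. This instance lies in $\mathcal M_1$, with $V_1=1$ and $V_2=3$. Call estimator 1 for $n-2$ rounds and estimator 2 once. With $S=\sum_{t<n}Y_t$, give the last call to estimator 2 exactly when $SY_{n-1}>0$. Then $\sum_k\Delta_k\mathbb ET_k(n)\le4$, whereas

$$R_n=\mathbb E(SY_{n-1})_+\sim\sqrt{n/(2\pi)}.$$

Dependence also makes the problem harder. In the next two theorems, $c$ and $C$ are positive absolute constants.

**Theorem 2 (MSE-Regret Lower Bounds).**

*(a) If $n\ge CK\tau$, then every procedure, whatever estimate it reports, satisfies*

$$\sup_{\mathcal M_\tau}R_n\ge c\sqrt{\tau^3Kn\log\frac n{K\tau}}.$$

*(b) Consider averaging procedures that are buffered at all large times and, on every instance in $\mathcal M_\tau$, call suboptimal estimators $O(n^a)$ times in expectation for every $a>0$. For each $0<\Delta\le c\tau$ there is an instance in $\mathcal M_\tau$, with $K-1$ gaps in $[\Delta,2\Delta]$, on which all such procedures satisfy*

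$$\liminf_{n\to\infty}\frac{R_n}{\log n}\ge c\sum_{k:\Delta_k>0}\frac{\tau^3}{\Delta_k}\log\frac\tau{\Delta_k}.$$

The proof is in Appendix A.2. It spreads a small negative correlation over many lags, which lowers $V$ while changing the law of the outputs very little.

We next give a procedure that attains both bounds. Divide a *block* of $5\ell$ consecutive outputs into five batches of length $\ell$, with sums $A_0,\dots,A_4$, and set

$$Q=\frac{(A_2-A_3)(3A_1+A_2-A_3-3A_4)}{2\ell}.$$

For $y>0$, a *$y$-group* consists of $\lfloor y\tau\rfloor$ consecutive outputs. Its *value* is the average of $Q$ over $\lfloor y\tau/(5\ell)\rfloor$ consecutive blocks with $\ell=2\tau\lceil\log_2(2+y)\rceil$, or zero if no block fits.

For integers $j,p\ge0$, put $u=4(p+1)$ and $y=2^j/u$. Let $\hat V_k(j,p)$ be a median of the values of the first $u$ consecutive $y$-groups of estimator $k$. It uses at most $2^j\tau$ outputs. Its confidence width is

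$$w(j,p)=c_*\tau\psi(y),\qquad\psi(y)=\sqrt{\log(e+y)/y},$$

where $c_*$ is the absolute constant of Lemma 3.

**Algorithm 1 (Buffered LCB).** In round $t$:

1. If $\min_kT_k(t-1)<2d(2t)$, call a least-used estimator.
2. Otherwise set $i_t=\lceil\log_2\frac t{K\tau}\rceil$, $j_k=\lfloor\log_2\frac{T_k(t-1)}{2\tau}\rfloor$ and $p_k=(i_t-j_k)_+$. Call an estimator minimizing $\hat V_k(j_k,p_k)-w(j_k,p_k)$.
3. Report the average of all outputs.

The confidence levels follow MOSS (Audibert and Bubeck, 2010; Degenne and Perchet, 2016), and the use of medians follows Bubeck et al. (2013). Delays have been used to weaken dependence in other online problems (Agarwal and Duchi, 2013; Buyukkalayci et al., 2026).

**Theorem 3 (MSE-Regret Upper Bounds).** *On every instance in $\mathcal M_\tau$ and for every $n$, Algorithm 1 satisfies both*

$$R_n\le C(K+\log n)\sum_{k:\Delta_k>0}\frac{\tau^3}{\Delta_k}\log\Big(e+\frac\tau{\Delta_k}\Big)+CK^2\tau^2$$

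*and*

$$R_n\le C\sqrt{\tau^3Kn\log\Big(e+\frac n{K\tau}\Big)}+CK^2\tau^2.$$

The proof is in Appendix A.3. Together with Theorem 2(a), it gives

$$\inf_{\mathcal A}\sup_{\mathcal M_\tau}R_n=\Theta\Big(\sqrt{\tau^3Kn\log\frac n{K\tau}}\Big)\qquad\text{for }n\ge CK^3\tau.$$

Even for $\tau=1$, this exceeds the i.i.d. rate $\sqrt{Kn}$ by an unbounded factor.

## 5. Unknown Mixing Times and Variances

A bound on the mixing time is often unavailable, and an importance sampler may have infinite variance without the user knowing it. We therefore turn to a weaker assumption.

**Assumption 5.1.** The estimators are independent of one another. Each is either $(M,\tau)$-ergodic with stationary mean $\mu$, for some unknown $M$ and $\tau$, or i.i.d. with infinite second moment. At least one is of the first kind.

For estimators of the second kind we set $V_k=\infty$. A single call to one of them gives the plain average an infinite MSE, so the final estimate must change as well.

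Fix $\gamma(n)\to\infty$. Choose nondecreasing positive integers $\ell(t)\to\infty$ with $\ell(2n)^2=O(\min\{\gamma(n),\log n\})$. Put $u(t)=\ell(t)\lceil\log(1+t)\rceil$ and $m(t)=3\ell(t)u(t)$. Divide the first $m(t)$ outputs of estimator $k$ into $u(t)$ blocks, each consisting of three batches of length $\ell(t)$ with sums $A_0,A_1,A_2$. The *score* $D_k(t)$ is a median of $|A_1-A_2|/\sqrt{2\ell(t)}$ over these blocks.

**Algorithm 2.** In round $t$, breaking ties by index:

1. If $\min_kT_k(t-1)<m(2t)$, call a least-used estimator. Otherwise call one with the smallest score.
2. Average all outputs of the estimators with $D_k(t)\le1+\min_jD_j(t)$, and report the result clipped to $[-t,t]$. Report zero if some score is not yet available.

**Theorem 4 (Nearly Logarithmic Regret).** *Under Assumption 5.1, Algorithm 2 has $R_n\le O(\gamma(n)\log n)$, with a constant depending on the instance.*

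**Theorem 5 (No Logarithmic Regret).** *Let $K=2$. For every procedure, even one that knows the horizon, there is an instance of two finite-state chains in $\bigcup_\tau\mathcal M_\tau$ on which $\limsup_nR_n/\log n=\infty$.*

Both proofs are in Appendix B. Theorems 3 and 5 together show that, for bounded outputs, logarithmic regret is attainable on each class $\mathcal M_\tau$ but not on their union. Slowly increasing exploration is a known device for bandits with unknown parameters (Liu et al., 2013), and Ashutosh et al. (2021) prove that it is needed for i.i.d. rewards with unknown tails. Theorem 5 requires an additional argument: it allows arbitrary estimates, whose regret on a single instance need not control the number of suboptimal calls.

## 6. Conclusion

The correspondence between adaptive Monte Carlo and bandit allocation extends to geometrically ergodic estimators once a short buffer is introduced. This determines the minimax regret when the mixing time is known, and the price of not knowing it is an arbitrarily slowly growing factor on each instance.

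We have assumed equal costs per call and have not optimized constants. On instances known to be i.i.d. and bounded, the bounds of Neufeld et al. (2014) remain sharper, since they avoid the logarithmic factors that dependence forces. Unequal costs and chains that mix at polynomial rates are not treated here.

## A. Proofs for Section 4

The constants $c,C>0$ may change from line to line. They depend only on $M$ in A.1 and are absolute in A.2 and A.3. We abbreviate $T_k(n)$ to $T_k$, and omit the index $k$ when discussing one chain.

### A.1. Proof of Theorem 1

For $\alpha\in\{1/2,1\}$, $j\ge0$ and $|g|\le W^\alpha$,

$$|P^jg-\pi g|\le C2^{-\alpha j/\tau}W^\alpha.\tag{4}$$

The case $\alpha=1$ follows from (1), and the other case then follows by Cauchy–Schwarz. In particular $P^jW\le CW$ and $\mathbb EW(Z_m)\le C$.

We use the martingale decomposition of Gordin (1969). Put $\bar f=f-\mu$ and

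$$h=\sum_{j\ge1}P^j\bar f,\qquad\varphi=\bar f^2+2\bar fh,\qquad q=\sum_{j\ge1}(P^j\varphi-V).$$

Then $\pi h=0$ and $\pi\varphi=V$. By (4), $|h|\le C\tau W^{1/2}$, $V\le C\tau$ and $|q|\le C\tau^2W$. Since $P(\bar f+h)=h$, the variables

$$\xi_m=\bar f(Z_m)+h(Z_m)-h(Z_{m-1})\tag{5}$$

are martingale differences, with conditional variance $(P\varphi+Ph^2-h^2)(Z_{m-1})$.

For a procedure acting on $K$ chains, define

$$S_t=\sum_{i\le t}(Y_i-\mu),\quad H_t=\sum_kh_k(Z_{k,T_k(t)}),\quad G_t=H_t^2+\sum_k(q_k-h_k^2)(Z_{k,T_k(t)}).$$

Note that $|G_t|\le CK\tau^2\sum_kW_k(Z_{k,T_k(t)})$.

**Lemma 1.** *Every procedure satisfies*

$$\mathbb ES_n^2=\sum_kV_k\mathbb ET_k-2\,\mathbb E[S_nH_n]+\mathbb E[G_0-G_n].\tag{6}$$

*For a single chain started at $z$,*

$$|\mathbb E_zS_n|\le C\tau W(z)^{1/2},\qquad|\mathbb E_zS_n^2-nV|\le C\tau^2W(z).\tag{7}$$

*On $\mathcal M_\tau$, every procedure satisfies $\mathbb ES_n^2\le C(\tau n+K^2\tau^2)$.*

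*Proof.* Consider

$$\Phi_t=(S_t+H_t)^2+\sum_k(q_k-h_k^2)(Z_{k,T_k(t)})-\sum_kV_kT_k(t).$$

A call changes $S_t+H_t$ by the next increment (5) of the chosen chain. The conditional mean of the change in $\Phi_t$ is therefore

$$(P\varphi+Ph^2-h^2)+(Pq-q)-(Ph^2-h^2)-V,$$

which vanishes because $q-Pq=P\varphi-V$. Hence $\mathbb E\Phi_n=\mathbb E\Phi_0$, which is (6).

The first bound in (7) follows from (4). For the second, use (6) with one chain and

$$|\mathbb E_z[S_nh(Z_n)]|\le\sum_{m\le n}\mathbb E_z|\bar f\,P^{n-m}h|(Z_m)\le C\tau W(z)\sum_{i\ge0}2^{-i/(2\tau)}\le C\tau^2W(z).$$

On $\mathcal M_\tau$, (6) gives $\|S_n\|_2^2\le C(\tau n+K\tau\|S_n\|_2+K^2\tau^2)$. Solving this quadratic inequality proves the last claim. ∎

For i.i.d. estimators we have $h=q=0$, so (6) gives the exact identity. In general, (7) shows that $|n^2\min_kL_{k,n}-nV^*|\le C\tau^2$. It remains to bound the last two terms of (6) for a buffered procedure.

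Let $n_k$ be the number of inspected outputs of estimator $k$. Let $\mathcal G$ be generated by the procedure's randomness and the paths $(Z_{k,m})_{0\le m\le n_k}$ for all $k$. We may postpone generating each transition until its output is inspected. Hence, given $\mathcal G$, the counts $T_k$ are fixed and the chains continue independently from $Z_{k,n_k}$ with their own kernels.

Put $b=d(n)/2$. Then $b\ge2\tau$, $2^{-b/(2\tau)}\le\tau/n$ and $T_k-n_k\ge2b$. Round $n_k$ up to a multiple $n_k'$ of $\tau$. Summing over the possible values of $n_k'$ gives

$$\mathbb EW_k(Z_{k,n_k'})\le\sum_{0\le i\le n/\tau}\mathbb EW_k(Z_{k,i\tau})\le Cn/\tau.$$

For $0\le i\le b$ we have $T_k-i-n_k'\ge b/2$, so (1) yields

$$\mathbb EW_k(Z_{k,T_k-i})\le M+M2^{-b/(2\tau)}Cn/\tau\le C.\tag{8}$$

Thus $\mathbb E|G_0|+\mathbb E|G_n|\le CK^2\tau^2$.

Fix $k$ and write $S_n=S'+S''$, where $S''$ contains the last $b$ centered outputs of estimator $k$. Since $|S'|\le\sum_j\sum_{m\le n}|X_{j,m}-\mu|$, we have $\|S'\|_2\le CKn$. Condition on $\mathcal G$, on the other chains, and on chain $k$ up to step $T_k-b$. By (4) and (8),

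$$|\mathbb E[S'h_k(Z_{k,T_k})]|=|\mathbb E[S'P_k^bh_k(Z_{k,T_k-b})]|\le CKn\,\tau2^{-b/(2\tau)}\le CK\tau^2.$$

Conditioning separately for each term of $S''$ gives

$$|\mathbb E[S''h_k(Z_{k,T_k})]|\le\sum_{0\le i<b}\mathbb E|\bar f_k\,P_k^ih_k|(Z_{k,T_k-i})\le C\tau^2.$$

Summing over $k$ shows that $|\mathbb E[S_nH_n]|\le CK^2\tau^2$. ∎

### A.2. Proof of Theorem 2

Fix $|\theta|\le1/8$, $0\le\varepsilon\le1/4$ and an integer $r\ge1$. Define *letters* $B_i\in\{-1,1\}$ by $B_i=1$ for $i\le0$ and, for $i\ge1$,

$$\mathbb E[B_i\mid B_{<i}]=a_i:=\theta-\frac\varepsilon r\sum_{j=1}^r(B_{i-j}-\theta).$$

Then $|a_i|\le\bar a:=2|\theta|+\varepsilon\le1/2$. The last $r$ letters form an irreducible aperiodic chain, and

$$\sum_{i=1}^m(B_i-a_i)=(1+\varepsilon)\sum_{i=1}^m(B_i-\theta)+O(r).$$

The left side is a martingale whose increments have conditional variances $1-a_i^2$. The letters therefore have stationary mean $\theta$, and their asymptotic variance $\sigma^2$ satisfies

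$$\frac{1-\bar a^2}{(1+\varepsilon)^2}\le\sigma^2\le\frac1{(1+\varepsilon)^2}.\tag{9}$$

For an integer $s\ge1$, we build an estimator by concatenating *slots*. Independently of everything else, each slot is a *burst* with probability $1/s$, and then consists of $s$ copies of the next letter. Otherwise it is a single zero. Put $\beta=1/(2s-1)$ and $v=s^2\beta\in[s/2,s]$.

**Lemma 2.**

*(a) If $4^r\varepsilon\le1/8$, this estimator has a $96s$-mixing representation, which is $1$-mixing when $s=1$.*

*(b) Its stationary mean is $s\beta\theta$, and $v\sigma^2\le V\le v(\sigma^2+4\theta^2)$.*

*(c) If it is used as estimator $k$, the number $N_k$ of letters revealed to any procedure in $n$ rounds satisfies $\mathbb EN_k\le\beta\mathbb ET_k+1$. Let $\mathbb P$ and $\mathbb P'$ be the laws of the history when its second parameter is $0$ and $\varepsilon$ respectively, with everything else unchanged. Then*

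$$\mathrm{KL}(\mathbb P,\mathbb P')\le2\varepsilon^2\big(\mathbb E_{\mathbb P}N_k/r+4r\big).$$

*Proof.* (a) Taking the last $r$ letters as the state would give a mixing time of order $r$. We use a splitting construction instead, in the spirit of Nummelin (1978) and Lalley (1986).

Let $\nu$ be the law of $(B_1,B_2,\dots)$. For a positive probability density $g$ with respect to $\nu$, let $g^x$ be the $\nu$-density of $(B_2,B_3,\dots)$ given $B_1=x$ under $g\nu$. Writing $\mathbf 1$ for the constant density, we have $g^x(b)\propto g(xb)\mathbf 1^x(b)$.

The density $\mathbf 1^x$ is the likelihood ratio for replacing $B_0=1$ by $B_0=x$. This replacement changes only $a_1,\dots,a_r$, each by at most $2\varepsilon/r$. Hence $\mathbf 1^x$ depends only on the first $r$ letters, and $|\log\mathbf 1^x|\le4\varepsilon$.

Let $\omega_i(g)$ be the supremum of $\log(g(b)/g(b'))$ over sequences $b,b'$ that share their first $i$ letters. Put $\eta=8\varepsilon$. Let $\mathcal D$ be the set of positive densities with $\omega_i(g)\le(4^{r-i}-1)\eta$ for $0\le i\le r$. For $g\in\mathcal D$ we have $\omega_r(g^x)=0$ and

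$$\omega_i(g^x)\le\omega_{i+1}(g)+\eta\le4^{r-i-1}\eta\qquad(i<r).$$

In particular $\omega_0(g^x)\le1/4$. Since $g^x$ integrates to one, $g^x\ge e^{-1/4}>3/4$. The map $\log y\mapsto\log(2y-1)$ is 3-Lipschitz for $y\ge3/4$, and $3\cdot4^{r-i-1}\le4^{r-i}-1$ for $i<r$. It follows that $2g^x-1\in\mathcal D$.

Now generate letters using a *memory* $g\in\mathcal D$, initially $\mathbf 1$. For each letter:

1. Toss a fair coin, and reset $g$ to $\mathbf 1$ on heads.
2. Draw the letter $x$ from the first marginal of $g\nu$.
3. Replace $g$ by $2g^x-1$.

We claim that, from memory $g$, the generated letters have law $\frac{1+g}2\nu$. Argue by induction on word length. If the memory after the toss is $\tilde g$, the word $xw$ has probability $(\tilde g\nu)(x)\,(\tilde g^x\nu)(w)=(\tilde g\nu)(xw)$. Averaging over the toss proves the claim. Starting from $\mathbf 1$ therefore reproduces $\nu$.

As the hidden state, take the latest output, the remaining length of the current slot, and the memory. Only countably many states are reachable. If $s=1$, the next state is independent of the present one on heads, so the chain is 1-mixing.

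If $s\ge2$, start from any state. Consider the event that exactly one new burst begins in the next $3s$ steps, that it begins at one of the steps $s+1,\dots,2s$, and that its coin shows heads. This event has probability at least

$$s\cdot\frac1{2s}(1-1/s)^{2s}\ge\frac1{32}.$$

Given the event, the final state is $(0,0,2\cdot\mathbf 1^x-1)$ with $x$ distributed as $B_1$, whatever the initial state. Thus $3s$ steps contract total variation by the factor $31/32$, and $(31/32)^{32}<1/2$.

(b) Attach to each slot the variable $\mathbb I\{\text{burst}\}-\beta\cdot(\text{length})$. These variables are i.i.d., with mean zero and variance at most $2/s$. Let $N'$ count the bursts begun in the first $m$ outputs. Up to an error of at most one, $N'-\beta m$ is the sum of these variables over the slots begun, whose number is a stopping time bounded by $m$. Hence $\limsup_m\mathbb E(N'-\beta m)^2/m\le2/s$.

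The sum of the first $m$ outputs, minus $ms\beta\theta$, equals

$$s\sum_{i=1}^{N'}(B_i-\theta)+s\theta(N'-\beta m)+O(s).$$

The count $N'$ is independent of the letters, and the first term has bounded conditional mean given $N'$. Taking second moments and dividing by $m$ gives the stated mean and $v\sigma^2\le V\le v\sigma^2+2s\theta^2$. Finally, $2s\le4v$.

(c) The slots begun have total length at most $T_k+s$. Wald's identity for the slot variables gives $\mathbb EN_k\le\beta(\mathbb ET_k+s)\le\beta\mathbb ET_k+1$.

The KL divergence between signs with means $\theta$ and $a_i$ is at most their $\chi^2$-divergence, which is $(a_i-\theta)^2/(1-a_i^2)$. By the chain rule,

$$\mathrm{KL}(\mathbb P,\mathbb P')\le\frac{2\varepsilon^2}{r^2}\sum_{i\ge1}\mathbb E_{\mathbb P}\Big[\mathbb I\{N_k\ge i\}\Big(\sum_{j=1}^r(B_{i-j}-\theta)\Big)^2\Big].$$

Each of the first $r$ expectations is at most $4r^2$. For $i>r$, enlarge the event to $\{N_k\ge i-r\}$. Under $\mathbb P$ the letters are i.i.d., and this event is independent of $B_{i-r},\dots,B_{i-1}$. The $i$th expectation is therefore at most $r\,\mathbb P(N_k\ge i-r)$. Summing over $i$ completes the proof. ∎

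For both parts of the theorem take $s=\max\{1,\lfloor\tau/96\rfloor\}$. Then $v$ and $1/\beta$ are of order $\tau$, and the estimators of Lemma 2(a) are $\tau$-mixing.

*Proof of Theorem 2(a).* Put $y=\beta n/K$, which is of order $n/(K\tau)$. By hypothesis we may assume that $y$ exceeds a large absolute constant. Set

$$r=\lfloor\tfrac18\log_2y\rfloor,\qquad\varepsilon=\tfrac1{20}\sqrt{r/y}.$$

Then $4^r\varepsilon\le1/8$. Draw $\theta$ from the squared-cosine prior on $[-y^{-1/4},y^{-1/4}]$, and let bars denote averages over this prior.

First give every estimator the parameters $(\theta,0,r,s)$. Some $k$ has $\bar{\mathbb E}T_k\le n/K$. Change the second parameter of this estimator to $\varepsilon$, and mark the new law with a prime. By Lemma 2(c), the KL divergence between the joint laws of $\theta$ and the history is at most

$$2\varepsilon^2\big((y+1)/r+4r\big)\le1/50.$$

Pinsker's inequality gives $\bar{\mathbb E}'T_k\le n/K+0.1n\le0.6n$.

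In the new model, a letter of estimator $k$ has conditional Fisher information $(1+\varepsilon)^2/(1-a_i^2)$ about $\theta$. Any other letter has $1/(1-\theta^2)$, and slot types and decisions contribute nothing. These conditional informations add because the score is a martingale. We have $\bar a^2=O(y^{-1/2})$ and $(1+\varepsilon)^2\le1+3\varepsilon$. By Lemma 2(c), the denominator of (3) with $g=1$ is at most

$$(1+O(y^{-1/2}))\big(\beta n+K+3\varepsilon(0.6\beta n+1)\big)+10\sqrt y=\beta n\big(1+1.8\varepsilon+O(y^{-1/2})\big).$$

Since $\mu=s\beta\theta$, it follows that

$$n^2\bar L_n\ge nv\big(1-1.8\varepsilon-O(y^{-1/2})\big).$$

On the other hand, $\tau^2/(nv)=O(1/y)$. So (7), (9) and Lemma 2(b) give

$$n^2L_{k,n}\le nv\big(1-2\varepsilon+O(y^{-1/2})\big)$$

throughout the support of the prior. Because $\varepsilon\sqrt y\to\infty$ as $y\to\infty$, for large $y$ we obtain

$$\bar R_n\ge0.1\,nv\varepsilon\ge c\sqrt{\tau^3Kn\log\frac n{K\tau}}.$$

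Some value of $\theta$ attains at least this average. ∎

*Proof of Theorem 2(b).* Take $\theta=0$ and $\varepsilon=\Delta/v$. Let $r$ be the largest integer with $4^r\cdot2\varepsilon\le1/8$, so that $r\ge c\log(\tau/\Delta)$. Give estimator 1 the second parameter $\varepsilon$, and give the others $0$. By (9) and Lemma 2(b), $\Delta_k\in[\Delta,2\Delta]$ for every $k>1$.

We use the change of measure of Lai and Robbins (1985). Changing the parameter of estimator $k>1$ to $2\varepsilon$ makes it uniquely optimal, because $(1+2\varepsilon)^{-2}<(1-\varepsilon)/(1+\varepsilon)$. With $E=\{T_k>n/2\}$, the left side of (2) is $O(n^{a-1})$ for every $a>0$. The KL divergence is thus at least $(1-o(1))\log n$, and Lemma 2(c) yields

$$\liminf_n\frac{\mathbb ET_k}{\log n}\ge\frac r{8\beta\varepsilon^2}\ge c\,\frac{\tau^3}{\Delta^2}\log\frac\tau\Delta.$$

Theorem 1 converts this into the stated bound. ∎

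### A.3. Proof of Theorem 3

The function $\psi$ is a decreasing bijection of $(0,\infty)$, and

$$a^{-1/2}\le\frac{\psi(ay)}{\psi(y)}\le\Big(\frac{1+\log a}a\Big)^{1/2}\qquad(a\ge1).\tag{10}$$

Integrating these bounds gives

$$\int_0^y\psi\le2y\psi(y),\qquad\int_y^\infty\psi^3\le Cy\psi(y)^3.\tag{11}$$

**Lemma 3.** *There is an absolute constant $c_*$ such that, for a $\tau$-mixing estimator started at any state, the value $\tilde V$ of a $y$-group satisfies $\mathbb E(\tilde V-V)^2\le(c_*\tau\psi(y)/4)^2$.*

*Proof.* If no block fits, then $y\le C$ and the claim follows from $V\le C\tau$.

Otherwise, note that $Q$ is unchanged when $\mu$ is subtracted from every output. Let $c_i$ be the stationary covariance of two batch sums that are $i$ batches apart. Then

$$\ell\,\mathbb E_\pi Q=c_0+2c_1-3c_2,\qquad\ell V=c_0+2\sum_{i\ge1}c_i,\qquad\sum_{i\ge2}|c_i|\le C\ell\tau2^{-\ell/\tau}.$$

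Moreover $|Q|\le8\ell$, and $Q$ does not use the first batch. For every initial state $z$ we conclude that

$$|\mathbb E_zQ-V|\le C\ell2^{-\ell/\tau}\le C\tau/(2+y).$$

By telescoping, a sum of $\tau$ consecutive increments (5) is bounded by $C\tau$. Up to an error of $C\tau$, a centered batch sum is therefore a sum of $\ell/\tau$ martingale differences bounded by $C\tau$. The Azuma–Hoeffding inequality gives $\mathbb E_z(A_i-\ell\mu)^4\le C\ell^2\tau^2$, and hence $\mathbb E_zQ^2\le C\tau^2$.

Subtract from each block's $Q$ its conditional mean given the past. The resulting variables are orthogonal, so

$$\mathbb E(\tilde V-V)^2\le C\tau^2\Big(\frac\ell{y\tau}+\frac1{(2+y)^2}\Big)\le C\tau^2\psi(y)^2.\qquad∎$$

**Lemma 4.** *Let $m(\cdot)$ be nondecreasing and integer valued. Call round $t$ forced if $\min_kT_k(t-1)<m(2t)$, and suppose that every forced round calls a least-used estimator. By time $n$, each estimator receives at most $m(2n)$ forced calls. If $n>2Km(n)$, then $\min_kT_k(n)\ge m(n)$.*

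*Proof.* The first claim is immediate. If the second fails, every round in $[n/2,n]$ calls an estimator whose count is below $m(n)$. This can happen at most $Km(n)<n/2$ times, a contradiction. ∎

If $n\le4Kd(n)$, then $n\le CK^2\tau$, and Lemma 1 gives $R_n\le CK^2\tau^2$. Assume from now on that $n>4Kd(n)$. Lemma 4 with $m=2d$ gives $T_k\ge2d(n)$ for all $k$. The allocation inspects at most half the outputs of each estimator, so it is buffered. By Theorem 1, it suffices to bound $\sum_k\Delta_k\mathbb ET_k$.

Let $\lambda\ge1$ and $w=w(j,p)$. By Lemma 3, each group value errs by more than $\lambda w$ with conditional probability at most $(4\lambda)^{-2}$, given the preceding groups. The median can do so only if at least $u/2$ groups do. Hence

$$\mathbb P\big(|\hat V_k(j,p)-V_k|>\lambda w\big)\le2^u(4\lambda)^{-u}\le\lambda^{-4}16^{-p}.$$

Put $e_k(j,p)=(|\hat V_k(j,p)-V_k|-w(j,p))_+$. Integrating the tail bound and using $w(j,p)\le c_*\tau\sqrt u\,\psi(2^j)$ gives

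$$\mathbb Ee_k(j,p)^3\le C8^{-p}\tau^3\psi(2^j)^3.$$

Fix an optimal estimator $k^*$. Define $F_{k,j}=\sup_pe_k(j,p)$ and, for $t\ge K\tau$, $U_t=\sup_je_{k^*}(j,(i_t-j)_+)$. Bounding the cube of each supremum by a sum of cubes and applying (10), we obtain

$$\|F_{k,j}\|_3\le C\tau\psi(2^j),\qquad\|U_t\|_3\le C\tau\psi\big(t/(K\tau)\big).\tag{12}$$

Let $N=n/(K\tau)$. Define $\Lambda(\delta)$ by $\tau\psi(\Lambda(\delta))=\delta$, and write $\Lambda_k=\Lambda(\Delta_k)$ when $\Delta_k>0$. Since $\Delta_k\le C\tau$,

$$c\le\Lambda_k\le C(\tau/\Delta_k)^2\log(e+\tau/\Delta_k).\tag{13}$$

Suppose a suboptimal $k$ is called in an unforced round $t$. Then $t\ge K\tau$, and comparing the indices of $k$ and $k^*$ shows that

$$\Delta_k\le2w(j_k,p_k)+F_{k,j_k}+U_t.$$

At least one of the three terms is at least $\Delta_k/3$. We treat them in turn.

*First term.* By (10), $2^{j_k}\le C\Lambda_k(1+p_k)$. Either $2^{j_k}\le\Lambda_k$ or $p_k\le(\log_2(2N/\Lambda_k))_+$. In both cases

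$$T_k(t-1)<4\tau2^{j_k}\le C\tau\Lambda_k\log(e+N/\Lambda_k),$$

and the right side also bounds the number of such calls.

*Second term.* The level $j_k$ is a function of $m=T_k(t-1)$, with $2^{j_k}\ge m/(4\tau)$, and each $m$ occurs in at most one call to $k$. By (12), Markov's inequality and (11), the expected number of such calls is at most

$$\sum_{m\ge1}\min\Big\{1,\frac{C\psi(m/(4\tau))^3}{\psi(\Lambda_k)^3}\Big\}\le C\tau\Lambda_k.$$

*Third term.* Fix $\delta>0$. If $\Delta_k\ge\delta$, then $\Delta_k\le C\min\{U_t,U_t^3/\delta^2\}$. By (11) and (12), all such calls together contribute at most

$$CK\tau\int_0^\infty\min\big\{\tau\psi(y),\,\tau^3\psi(y)^3/\delta^2\big\}\,dy\le CK\tau\delta\Lambda(\delta).$$

Adding the forced calls and the remainder from Theorem 1, we find for every $\delta>0$ that

$$\begin{aligned}R_n\le{}&n\max_{k:\Delta_k<\delta}\Delta_k+C\tau\sum_{k:\Delta_k\ge\delta}\Delta_k\Lambda_k\log(e+N/\Lambda_k)\\&+CK\tau\delta\Lambda(\delta)+C\tau\log(e+n/\tau)\sum_k\Delta_k+CK^2\tau^2.\end{aligned}$$

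For the first bound of the theorem, take $\delta$ to be the smallest positive gap and use (13). If there is no positive gap, Theorem 1 alone suffices.

For the second, take $\delta=\tau\psi(N)$. Then $\Lambda(\delta)=N$ and $n\delta=\sqrt{\tau^3Kn\log(e+N)}$. If $\Delta_k\ge\delta$, then $\Lambda_k\le N$ and, by (10), $\Delta_k\le\delta\sqrt{N/\Lambda_k}$. Consequently $\Delta_k\Lambda_k\log(e+N/\Lambda_k)\le C\delta N$, and the first three terms total at most $Cn\delta$. The fourth is at most $CK\tau^2(K+\sqrt N)\le CK^2\tau^2+Cn\delta$. ∎

## B. Proofs for Section 5

In this appendix constants may depend on the instance, but not on the time.

### B.1. Proof of Theorem 4

Let $\kappa$ be the median of $|\mathcal N|$, where $\mathcal N$ is standard normal.

**Lemma 5.** *For every neighborhood $\mathcal U$ of $\kappa\sqrt{V_k}$ in $[0,\infty]$, we have $\mathbb P(D_k(t)\notin\mathcal U)=O(t^{-5})$.*

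*Proof.* We first find the limit, in stationarity, of the block statistic $|A_1-A_2|/\sqrt{2\ell}$ as $\ell\to\infty$.

For an ergodic estimator, (5) is a stationary ergodic sequence of martingale differences with variance $V_k$. The normalized partial sums of such a sequence converge weakly to a Brownian motion with that variance (Billingsley, 1968, Theorem 23.1). The terms involving $h$ are bounded in $L^2$. Hence the statistic converges in law to $\sqrt{V_k}\,|\mathcal N|$.

For an estimator of infinite variance, $A_1-A_2$ is a sum of $\ell$ i.i.d. symmetric variables $\zeta_i$ with $\mathbb E\zeta_1^2=\infty$. Condition on the positions and values of those with $|\zeta_i|>b$, and apply the central limit theorem to the rest. Since that theorem holds uniformly over intervals,

$$\limsup_{\ell\to\infty}\mathbb P\big(|A_1-A_2|\le x\sqrt\ell\big)\le x\,\big(\mathbb E[\zeta_1^2;|\zeta_1|\le b]\big)^{-1/2}.$$

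Letting $b\to\infty$ shows that the statistic tends to infinity in probability.

Now fix a finite positive threshold different from $\kappa\sqrt{V_k}$. Let $\chi_i$ indicate that the statistic of block $i$ lies at or beyond this threshold, as seen from $\kappa\sqrt{V_k}$. For large $\ell$, its stationary mean is at most some fixed $p<1/2$. Since $u(t)/\log t\to\infty$, it suffices to prove

$$\mathbb P\Big(\sum_{i\le u}\chi_i\ge u/2\Big)\le Ce^{-cu}\qquad\text{for all large }\ell.$$

For i.i.d. outputs this is Hoeffding's inequality. For a chain, choose $\lambda>0$ with $1+(e^\lambda-1)p<e^{\lambda/2}$, and put $\rho=M2^{-\ell/\tau}$ and $F=1+\sqrt\rho\,W$. The first batch of a block is unused, so (1) gives $\mathbb E_z\chi_1\le p+\rho W(z)$. It also gives $\mathbb E_zW(Z_{3\ell})\le M+\rho W(z)$. Once $2e^\lambda\sqrt\rho\le1$,

$$\begin{aligned}\mathbb E_z[e^{\lambda\chi_1}F(Z_{3\ell})]&\le1+(e^\lambda-1)p+e^\lambda\rho W(z)+e^\lambda\sqrt\rho\,(M+\rho W(z))\\&\le\big(1+(e^\lambda-1)p+e^\lambda M\sqrt\rho\big)F(z).\end{aligned}$$

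For large $\ell$, the factor multiplying $F(z)$ is at most $e^{\lambda/2-c}$. Iterating over the blocks, and using $F\ge1$ and $\mathbb EF(Z_0)\le C$, gives $\mathbb Ee^{\lambda\sum_i\chi_i}\le Ce^{(\lambda/2-c)u}$. Markov's inequality completes the proof. ∎

Let $T^-$ be the number of suboptimal calls by time $n$. By Lemma 5, a suboptimal estimator has the smallest score in round $t$ with probability $O(t^{-5})$. By Lemma 4, $\mathbb ET^-\le Km(2n)+C$, and for large $n$ every $T_k$ is at least $m(n)$.

Let $\mathcal K$ be the set of estimators averaged at time $n$. Let $E$ be the event that $\mathcal K$ contains every optimal estimator, that it contains none of infinite variance, and that $T^-\le n/2$. For large $n$, the inequality $T^->n/2$ requires an unforced suboptimal call after round $n/4$. Lemma 5 therefore gives $\mathbb P(E^c)=O(n^{-4})$.

Let $\mathcal G$ be generated by the initial states and the first $m(n)$ steps of all estimators. The counts $T_k$, the set $\mathcal K$ and the event $E$ are $\mathcal G$-measurable. Let $S$ be the centered sum of the outputs being averaged, and let $n'$ be their number. On $E$ we have $n'\ge n-T^-\ge n/2$.

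Given $\mathcal G$, the chains continue independently. Applying (7) to the continuations shows that, on $E$,

$$\mathbb E[S^2\mid\mathcal G]\le\sum_{k\in\mathcal K}V_kT_k+\Xi\le V^*n'+CT^-+\Xi,$$

where

$$\Xi=C\sum_{k:V_k<\infty}\Big[\Big(\sum_{i\le m(n)}(X_{k,i}-\mu)\Big)^2+W_k(Z_{k,m(n)})\Big].$$

By (7) again, $\mathbb E\Xi\le Cm(n)$.

For $n\ge|\mu|$, clipping does not increase the error and bounds it by $2n$. On $E$ we have $n^2/n'\le n+2T^-$ and $(n/n')^2\le4$. Hence

$$n^2L_n\le nV^*+C\,\mathbb ET^-+4\,\mathbb E\Xi+4n^4\mathbb P(E^c)\le nV^*+Cm(2n).$$

Finally, $n^2\min_kL_{k,n}\ge nV^*-C$ by (7), and $m(2n)=O(\gamma(n)\log n)$. ∎

### B.2. Proof of Theorem 5

Suppose that some procedure has $\limsup_nR_n/\log n<\infty$ on every instance of the stated kind. We may clip its estimates to $[-1,1]$. We construct two families of instances, both indexed by their mean $\theta$, and derive a contradiction.

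*The first family.* For $|\theta|\le1/10$, let both estimators be i.i.d. with mean $\theta$. Estimator 1 takes the values $\pm0.9$ and estimator 2 takes the values $\pm1$. Then $V_1=0.81-\theta^2<V_2=1-\theta^2$, and an output of estimator $k$ has Fisher information $1/V_k$.

Each $R_n$ is continuous in $\theta$. The closed sets $\{\theta:R_n\le j\log n\text{ for all }n\ge j\}$, for $j\ge2$, cover the parameter interval. By Baire's theorem, one of them contains an interval $J$ of positive length. Fix the corresponding $j$ and an interior point $\theta_0$ of $J$, and put $r=160j$.

*The second family.* Keep estimator 1. Let $P$ be the kernel of the last $r$ letters of Appendix A.2, with parameters $(\theta_0,1/4,r)$, and let $f$ return the latest letter. For estimator 2 we use the standard exponential family of kernels through $P$ (see Hayashi and Watanabe, 2016):

$$P_\lambda(z,z')=P(z,z')\exp\big(\lambda f(z')-\Gamma(\lambda)+\phi_\lambda(z')-\phi_\lambda(z)\big).$$

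Here $e^{\Gamma(\lambda)}$ and $e^{\phi_\lambda}$ are the Perron eigenvalue and the normalized right eigenvector of the matrix $P(z,z')e^{\lambda f(z')}$. Both are smooth in $\lambda$, because the eigenvalue is simple. The chain starts at the all-ones state, so its outputs determine its states.

The score of $m$ steps is $\sum_{i\le m}f(Z_i)-m\Gamma'(\lambda)+O(1)$. Its mean is zero. Its variance is minus the expected second derivative of the log-likelihood, namely $m\Gamma''(\lambda)+O(1)$. Thus the stationary mean is $\Gamma'(\lambda)$ and the asymptotic variance is $V_2=\Gamma''(\lambda)$.

By (9), $\Gamma''(0)\in[0.48,0.64]$. We may therefore use $\theta=\Gamma'(\lambda)$ as the parameter on a closed neighborhood of $\theta_0$ inside $J$. Choose this neighborhood small enough that:

- $V_2\in[0.4,0.7]$, so estimator 2 is now optimal;
- the transition probabilities are within a factor $e^{1/r}$ of those of the letters with parameters $(\theta,1/4,r)$.

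The second condition can be met because both kernels have the same support and tend to $P$ as $\theta\to\theta_0$. All $r$-step transition probabilities are uniformly positive, so this family lies in a single class $\mathcal M_\tau$.

A second application of Baire's theorem gives a closed subinterval $J'$ of positive length on which the second family has $R_n\le O(\log n)$ uniformly. Put the squared-cosine prior on $J'$. Bars denote averages over this prior, and primes refer to the second family.

*Regret controls the suboptimal calls.* Under adaptive sampling, the same second-derivative calculation shows that estimator 2 contributes information $V_2\mathbb ET_2+O(1)$ about $\lambda$. Since $d\theta/d\lambda=V_2$, it contributes $\mathbb ET_2/V_2+O(1)$ about $\theta$. In both families, with $T^-$ the number of suboptimal calls,

$$I(\theta)=\sum_k\frac{\mathbb ET_k}{V_k}+O(1)\le\frac n{V^*}-0.17\,\mathbb ET^-+O(1),$$

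uniformly on $J'$. Apply (3) with $g(\theta)=V^*(\theta)\ge0.4$ to obtain

$$n^2\bar L_n\ge\frac{(n\bar V^*)^2}{n\bar V^*-\bar{\mathbb E}T^-/40+O(1)}\ge n\bar V^*+\frac{\bar{\mathbb E}T^-}{40}-O(1).$$

By (7), $\bar R_n\ge\bar{\mathbb E}T^-/40-O(1)$ in each family. Consequently

$$\bar{\mathbb E}T_2\le40j\log n+O(1),\qquad\bar{\mathbb E}'T_1=O(\log n).\tag{14}$$

*The contradiction.* Apply Lemma 2(c) with $s=1$ and $\varepsilon=1/4$. Replacing its alternative by the second family adds at most $1/r$ to the log-likelihood ratio for each call to estimator 2. Thus

$$\mathrm{KL}(\bar{\mathbb P},\bar{\mathbb P}')\le\frac2r\,\bar{\mathbb E}T_2+O(1)\le\frac12\log n+O(1).$$

By (2), $\bar{\mathbb P}(T_2>n/2)+\bar{\mathbb P}'(T_1\ge n/2)\ge cn^{-1/2}$. By (14) and Markov's inequality, the left side is $O(\log n/n)$. This is impossible for large $n$. ∎
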